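# Stability of discounted optimal control: equivalence with the undiscounted problem and the exact worst-case discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic discrete-time systems with an infinite-horizon discounted cost. The stage cost is bounded below and nonnegative far from the target, but it may change sign and need not be detectable. Under conditions on the undiscounted value function and on large excursions, we prove that near-optimal discounted control is semiglobally practically stabilizing if and only if near-optimal undiscounted control is, with the same transient bound. For continuous, cost-controllable problems with a compact target and compact input sets, the criterion becomes existence and global asymptotic stability of the undiscounted optimal solutions. For cost-controllable problems with a coercive stage cost, it becomes strict dissipativity. Finally, for problems with prescribed controllability and dissipation bounds, we give in closed form the exact worst-case discount factor for settling in a given neighborhood of the target from a given region.

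## I. INTRODUCTION

Many problems in control, reinforcement learning and economics are solved by minimizing an infinite sum of stage costs, the $k$th of which is multiplied by $\gamma^k$ with $\gamma\in(0,1)$. Such a criterion rewards the postponement of expensive actions, so its minimizers may fail to stabilize the system.

Postoyan, Buşoniu, Nešić and Daafouz [1] gave general conditions that exclude this failure. Following [3], they measure the state by a function $\sigma$ and assume that the undiscounted value function $\bar V$ and the stage cost $\ell$ satisfy
$$\bar V(x)\le\alpha(\sigma(x)),\qquad \ell(x,u)\ge\rho(\sigma(x)),\qquad \alpha,\rho\in\mathcal K_\infty. \tag{1}$$
Their main result [1, Theorem 3] is semiglobal practical stability as $\gamma\to1$. The second inequality was relaxed to a detectability condition in [2], and explicit bounds on $\gamma$ were developed in [2], [4], [5]. The condition $(1-\gamma^\star)\alpha\le\rho$ of [5] gives global stability for $\gamma>\gamma^\star$, but cannot be met when $\alpha/\rho$ is unbounded. The recent studies [6], [7] also rely on (1).

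Costs of either sign are treated in [8], [9] through dissipation inequalities that depend on $\gamma$. Discounted strict dissipativity follows from the undiscounted property under regularity conditions, but not in general [10]. Also close to our work are the neighborhood turnpike theorems of McKenzie [11], for convex problems, and Zaslavski [12], for compact state spaces with a locally controllable turnpike point.

We replace the sufficient conditions of [1], [2] by a criterion that is also necessary.

- Under Assumptions 1–3, which all follow from (1), the near-optimal discounted and undiscounted closed loops admit exactly the same $\mathcal{KL}$ bounds (Theorem 1). No continuity or compactness is used.
- For continuous problems with compact input sets, proper $\sigma$ and $|\bar V|\le\alpha(\sigma)$, only the exactly optimal undiscounted solutions need to be examined (Theorem 2). Detectability plays no role, and diverging solutions may have finite cost.
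- For coercive costs with $|\bar V|\le\alpha(\sigma)$, the second inequality in (1) is necessary and sufficient up to the increment of a bounded potential (Theorem 3).

Necessity concerns stability of all inputs that are optimal within a small tolerance. For exact minimizers, we prove it under a uniqueness condition and show that it can otherwise fail.

We also make [1, Theorem 3] quantitatively sharp. Under (1), and for $\delta\le\Delta$, optimal solutions starting in $\{\sigma\le\Delta\}$ are guaranteed to settle in $\{\sigma<\delta\}$ within a uniform time if and only if
$$\gamma>\max_{0\le s\le\Delta}\frac{\alpha(s)-\rho(s)}{\max\{\alpha(s),\rho(\delta)\}}. \tag{2}$$
Theorem 4 gives the corresponding formula when a storage function is present.

Sections II and III contain the notation and the problem. Section IV concerns the undiscounted problem, and Section V proves the equivalence. Continuous problems and coercive costs are treated in Sections VI and VII, and the threshold in Section VIII. Section IX concludes.

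## II. PRELIMINARIES

A function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ belongs to $\mathcal K$ when it is continuous, strictly increasing and vanishes at zero. The unbounded members of $\mathcal K$ form $\mathcal K_\infty$. A continuous function $\beta$ belongs to $\mathcal{KL}$ when $\beta(\cdot,t)\in\mathcal K$ and $\beta(s,\cdot)$ is nonincreasing with limit zero.

We use Berge's theorem in the following form. If a set-valued mapping $\mathcal U$ is continuous and locally bounded with nonempty compact values, and $\varphi$ is continuous on its graph, then $x\mapsto\min_{u\in\mathcal U(x)}\varphi(x,u)$ is continuous. We also need an estimate on Abel means.

**Lemma 1:** Let $e\ge0$ and $|d_N|\le M$ for $N\ge1$. Suppose that $d$ has mean at least $-e$ on all but at most $K$ of the blocks $\{jL+1,\dots,jL+L\}$, $j\ge0$. Then, for any $\gamma\in(0,1)$,
$$(1-\gamma)\sum_{N\ge1}\gamma^{N-1}d_N\ge-e-(K+1)LM(1-\gamma).$$

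*Proof.* The weights $(1-\gamma)\gamma^{N-1}$ decrease and sum to one. Replacing them by their average on each block changes the sum by at most $LM(1-\gamma)$. After this replacement, the exceptional blocks contribute at least $-KLM(1-\gamma)$ and the others at least $-e$. ∎

## III. PROBLEM STATEMENT

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in X,\quad u_k\in\mathcal U(x_k)\ne\emptyset, \tag{3}$$
where $X$ is any set. The maps $f$ and $\ell$ are defined on $\mathcal W:=\{(x,u):u\in\mathcal U(x)\}$, with values in $X$ and $\mathbb R$ respectively. Let $\sigma:X\to\mathbb R_{\ge0}$ and $B_s:=\{x:\sigma(x)\le s\}$. The target is $B_0$.

A *solution* is an infinite sequence $\xi=(x_k,u_k)_{k\ge0}$ satisfying (3). Along it we write $\sigma_k:=\sigma(x_k)$, $\ell_k:=\ell(x_k,u_k)$ and $S_N:=\sum_{k<N}\ell_k$. Its discounted and undiscounted costs are
$$J_\gamma(\xi):=\sum_{k\ge0}\gamma^k\ell_k\quad(0<\gamma<1),\qquad J_1(\xi):=\limsup_{N\to\infty}\frac1N\sum_{n=1}^NS_n.$$
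When $\ell\ge0$, $J_1$ is the ordinary sum. The average serves to include periodic regimes, along which $S_N$ oscillates. Let $V_\gamma(x)$ be the infimum of $J_\gamma$ over the solutions starting at $x$, and let $\bar V:=V_1$.

**Assumption 1:** The following holds.

(i) There exist $c_0,R>0$ such that $\ell\ge-c_0$, and $\ell(x,u)\ge0$ whenever $x\notin B_R$.

(ii) $\bar V$ is finite and is bounded on each $B_s$.

For $\gamma\in(0,1]$, we measure the suboptimality of an input by its *gap*
$$r_\gamma(x,u):=\ell(x,u)+\gamma V_\gamma(f(x,u))-V_\gamma(x).$$

**Lemma 2:** Under Assumption 1, the following holds for any $\gamma\in(0,1]$ and $x\in X$.

(a) $V_\gamma(x)$ is finite, $\inf_u r_\gamma(x,u)=0$, and $r_\gamma$ vanishes along any solution that minimizes $J_\gamma$.

(b) $\limsup_{\gamma'\uparrow1}V_{\gamma'}(x)\le\bar V(x)$.

(c) $V_\gamma(x)\ge\min\{0,\inf_{B_R}V_\gamma\}$.

*Proof.* Since $\ell$ is bounded below, sums may be interchanged. For $\gamma<1$ this gives
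$$J_\gamma=(1-\gamma)\sum_{N\ge1}\gamma^{N-1}S_N=\sum_{N\ge1}(1-\gamma)^2N\gamma^{N-1}\Big(\frac1N\sum_{n=1}^NS_n\Big). \tag{4}$$
The last weights sum to one, and each tends to zero as $\gamma\to1$. This proves finiteness and (b). The cost of a solution equals $\ell_0$ plus $\gamma$ times the cost of its tail, also for $\gamma=1$, which gives the rest of (a). For (c), split the cost at the first visit to $B_R$, if there is one. ∎

By item (a), any finite piece of a solution can be continued with gaps as small as desired. We use this fact repeatedly. We write $r$ for the gap at $\gamma=1$. Along a solution, $r_k$ denotes $r(x_k,u_k)$ and $G_N:=\sum_{k<N}r_k$. Then
$$S_N=\bar V(x_0)-\bar V(x_N)+G_N. \tag{5}$$

Given $\beta\in\mathcal{KL}$, we are interested in the estimate
$$\sigma_k\le\beta(\sigma_0,k)+\delta\qquad\forall k\ge0. \tag{6}$$
Our objective is to relate the following three properties.

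- **D($\beta$):** for any $\delta,\Delta>0$, there exist $\varepsilon>0$ and $\gamma^\star\in(0,1)$ such that, for any $\gamma\in(\gamma^\star,1)$, any solution starting in $B_\Delta$ along which $r_\gamma\le\varepsilon$ satisfies (6).
- **U($\beta$):** for any $\delta,\Delta>0$, there exists $\varepsilon>0$ such that any solution starting in $B_\Delta$ along which $r\le\varepsilon$ satisfies (6).
- **O($\beta$):** from each state there is a solution minimizing $J_1$, and all such solutions satisfy (6) with $\delta=0$.

Property D($\beta$) implies the conclusion of [1, Theorem 3], since $\beta+\delta\le\max\{2\beta,2\delta\}$. The next example, a variant of [1, Example 1], shows that O($\beta$) may hold without detectability.

**Example 1:** Let $x_{k+1}=2x_k+u_k$ on $\mathbb R$, with $|u|\le2|x|$, $\sigma(x)=|x|$ and
$$\ell(x,u)=\frac{x^2+u^2}{(1+x^2)^{17/16}}.$$
From any $x_0\ne0$, the zero input gives a diverging solution with finite undiscounted cost. By Lemma 3 below, the detectability condition of [2] therefore fails.

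Let $q(x):=\ell(x,0)$. The input $u=-2x$ shows that $\bar V\le5q\le5\ell$. Optimal solutions exist by compactness and Fatou's lemma, and along them $\bar V(x_{k+1})\le\frac45\bar V(x_k)$. Hence $q(x_k)\le5(\frac45)^kq(x_0)$. Since $|x_k|\le4^k|x_0|$,
$$\frac{x_k^2}{1+x_k^2}\le5\lambda^k\frac{x_0^2}{1+x_0^2},\qquad\lambda:=\tfrac45\,2^{1/4}<1.$$
Thus $x_k^2\le10\lambda^kx_0^2$ once $5\lambda^k\le\frac12$, and O($\beta$) holds with an exponential $\beta$. Theorem 2 will give D($\beta$).

## IV. THE UNDISCOUNTED PROBLEM

We need one condition near the target and one far from it. Neither involves a discount factor.

**Assumption 2:** For any $e>0$, there exist $L\ge1$ and $\eta>0$ such that $|\sum_{k<L}\bar V(x_k)|\le eL$ for any solution with $\sigma_k\le\eta$ and $r_k\le\eta$ for all $k<L$.

The cost-controllability bound $|\bar V|\le\alpha(\sigma)$ gives Assumption 2 with $L=1$. Larger values of $L$ allow $\bar V$ to oscillate along the target.

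**Assumption 3:** The following holds along all solutions.

(i) For any $s,c>0$, there exists $s'$ such that $\sigma_0\le s$ and $\ell_0,\ell_1\le c$ imply $\sigma_1\le s'$.

(ii) For any $\Delta\ge R$ and $e>0$, there exists $T$ such that $N\ge T$ and $\sigma_0\le\Delta<\min\{\sigma_1,\dots,\sigma_N\}$ imply $S_N\ge\bar V(x_0)-e$.

Item (ii) only asks that a long excursion be not appreciably cheaper than the optimal cost. Assumption 3 will be automatic in Section VI.

We now show that these assumptions cover the detectable case. Call a nonnegative stage cost $\tilde\ell$, with partial sums $\tilde S_N$, *integrally detectable* when the following holds along all solutions.

- (I1) There exists $\mu\in\mathcal K_\infty$ such that $\sigma_k\le\mu(\sigma_0+\tilde S_{k+1})$ for all $k$.
- (I2) For any $s,c,d>0$, there exists $T$ such that $\sigma_0\le s$ and $\tilde S_T\le c$ imply $\sigma_k\le d$ for some $k\in\{1,\dots,T\}$.

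The next lemma, proved in the Appendix, concerns the detectability condition of [2], [3].

**Lemma 3:** Let $\tilde\ell\ge0$. Suppose that $0\le W\le\omega(\sigma)$ and $W\circ f-W\le-\rho(\sigma)+\chi(\tilde\ell)$ for some $W:X\to\mathbb R$ and $\omega,\rho,\chi\in\mathcal K_\infty$. Then $\tilde\ell$ is integrally detectable.

**Proposition 1:** Suppose item (i) of Assumption 1 holds. Suppose also that there exist $\alpha\in\mathcal K_\infty$ and $P:X\to\mathbb R$, bounded below, such that $\bar V\le\alpha(\sigma)$, $|P|\le\alpha(\sigma)$, and $\tilde\ell:=\ell+P-P\circ f$ is nonnegative and integrally detectable. Then Assumptions 1–3 hold, and U($\beta$) holds for some $\beta\in\mathcal{KL}$.

*Proof.* We have $S_N=\tilde S_N-P(x_0)+P(x_N)$. If $\tilde S_\infty=\infty$, then $J_1=\infty$. Otherwise, $\sigma_k$ is bounded by (I1). Applying (I2) and then (I1) to tails gives $\sigma_k\to0$, so $J_1=\tilde S_\infty-P(x_0)$. Hence $0\le\bar V+P\le2\alpha(\sigma)$ and $|\bar V|\le\alpha(\sigma)$, and Assumptions 1 and 2 hold.

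Since $\tilde S_N\le S_N+\alpha(\sigma_0)-\inf P$, (I1) gives item (i) of Assumption 3. The same inequality bounds $\tilde S_N$ when $\sigma_0\le\Delta$ and $S_N<\bar V(x_0)$. Thus (I2) with $s=d=\Delta$ gives item (ii).

Let $\psi(s):=\mu(s+3\alpha(s))$ and $0<d\le\Delta$. Take $T$ from (I2) for $(\Delta,3\alpha(\Delta),d)$, and let $\varepsilon:=\alpha(d)/(T+1)$. By (5), a solution starting in $B_\Delta$ with $r\le\varepsilon$ has $\tilde S_{T+1}\le2\alpha(\sigma_0)+\alpha(d)$. It therefore visits $B_d$ at some time in $\{1,\dots,T\}$. Using (I1), and restarting at successive visits, we obtain
$$\sigma_k\le\psi(\max\{\sigma_0,d\})\quad(k\ge0),\qquad\sigma_k\le\psi(d)\quad(k\ge T). \tag{7}$$

It remains to construct $\beta$. Let $T_j,\varepsilon_j$ correspond to $(d,\Delta)=(1/j,j)$, with $T_j$ strictly increasing. Choose $\lambda$ continuous and decreasing to zero, with $\lambda(k)\ge\psi(1/j)$ whenever $k<T_{j+1}$. Choose $\zeta\ge1$ continuous and strictly increasing, with $\zeta(s)\lambda(T_{\lfloor s\rfloor+1})\ge\psi(s)$. Set $\beta(s,k):=\min\{\psi(s),\zeta(s)\lambda(k)\}$.

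Given $\delta,\Delta$, take an integer $i>\Delta$ with $\psi(1/i)\le\delta$. Consider a solution starting in $B_\Delta$ with $r\le\min_{j\le i}\varepsilon_j$. By (7), $\sigma_k\le\max\{\psi(\sigma_0),\delta\}$ for all $k$, which gives (6) for $k<T_{\lfloor\sigma_0\rfloor+1}$. For later $k$, apply (7) with the largest $j\le i$ such that $T_j\le k$. This gives in addition $\sigma_k\le\max\{\lambda(k),\delta\}$, and (6) follows. ∎

## V. ANALYSIS OF THE DISCOUNTED PROBLEM

Without detectability, $V_\gamma$ need not provide a Lyapunov function. Without a sign condition, it need not be monotone in $\gamma$ either. We use (5) instead. A solution that departs from undiscounted optimality many times accumulates a gap that outweighs any gain from discounting. A solution that departs only a few times spends all but a bounded time near the target or on long excursions.

**Lemma 4:** Suppose Assumptions 1–2 hold. Let $e>0$, let $L,\eta$ be given by Assumption 2, and let $\Delta\ge\eta$, $\varepsilon\in(0,\eta]$ and $T\in\mathbb Z_{>0}$. There exists $C$ such that
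$$J_\gamma(\xi)\ge\bar V(x_0)-e-C(1-\gamma)$$
for any $\gamma\in(0,1)$ and any solution $\xi$ that starts in $B_\Delta$ and satisfies the following whenever $\sigma_t\le\Delta$ and $N\ge t+T$.

(a) If $r_t,\dots,r_{N-1}\le\varepsilon$, then $\sigma_N\le\eta$.

(b) If $\sigma_{t+1},\dots,\sigma_N>\Delta$, then $S_N-S_t\ge\bar V(x_t)-e$.

*Proof.* Let $E_N:=S_N-\bar V(x_0)$ and $M:=\sup_{B_\Delta}|\bar V|+c_0T+e$. Let $\tau\le N$ be the last time at which the state is in $B_\Delta$. By (5),
$$E_N=G_\tau-\bar V(x_\tau)+S_N-S_\tau.$$
Therefore
$$E_N\ge-e\ \text{ if }N-\tau\ge T,\qquad E_N\ge G_\tau-M\ \text{ otherwise}. \tag{8}$$
In particular, $E_N\ge-M$ for all $N$. Let $N^*\le\infty$ be the first $N$ with $G_N\ge M$. By (8), $E_N\ge-e$ on $[N^*+T,\infty)$.

At most $M/\varepsilon+1$ times $k<N^*$ have $r_k>\varepsilon$. Together with $0$ and $N^*$, they cut the time axis into at most $q:=M/\varepsilon+3$ intervals $[a,b)$. Take one with $a<N^*$. Let $t$ be the first time in $(a,b)$ with $\sigma_t\le\Delta$, and set $t:=b$ if there is none.

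- On $[a+T,t)$ we have $\tau\le a$, so $E_N\ge-e$ by (8).
- On $[t+T,b)$ we have $r_N\le\eta$, and $\sigma_N\le\eta$ by (a). Also, $E_N\ge-\bar V(x_N)$ by (5).

Define $d_N:=-e$ on the intervals of the first kind and on $[N^*+T,\infty)$. Define $d_N:=-\bar V(x_N)$ on those of the second kind. At most $2qT$ times remain, and at these we set $d_N:=-M$. Then $E_N\ge d_N$ and $|d_N|\le M$.

Each of the intervals just used is immediately preceded by a remaining time. A block of length $L$ with no remaining time thus lies in a single interval, so $d$ has mean at least $-e$ on it, by definition or by Assumption 2. Lemma 1 and (4) give the result with $C=(2qT+1)LM$. ∎

We deduce a vanishing-discount result. Related convergence results are obtained under detectability in [2], and for fully actuated systems on compact spaces in [13].

**Proposition 2:** Suppose Assumptions 1–3 and U($\beta$) hold. Then $V_\gamma\to\bar V$ as $\gamma\to1$, uniformly on each $B_\Delta$.

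*Proof.* Let $e>0$, take $L,\eta$ from Assumption 2, and enlarge $\Delta$ so that $\Delta\ge\max\{R,\eta\}$. Take $\varepsilon\le\min\{\eta,e\}$ from U($\beta$) with $\delta=\eta/2$. Take $T$ large enough for item (ii) of Assumption 3 and for $\beta(\Delta,T)\le\eta/2$. Every solution then satisfies (a) and (b) of Lemma 4. Hence $V_\gamma\ge\bar V-e-C(1-\gamma)$ on $B_\Delta$.

For the upper bound, start from $x\in B_\Delta$ and choose a solution with $\sum_kr_k\le\varepsilon$. It remains in $B_{\beta(\Delta,0)+\eta}$, and it is in $B_\eta$ from time $T$ on. By (5), $S_N\le\bar V(x)+e-\bar V(x_N)$. Apply Lemma 1 with $d_N=\bar V(x_N)$ and $K=T$. With (4), this gives $V_\gamma(x)\le\bar V(x)+2e+C'(1-\gamma)$, where $C'$ does not depend on $x$ or $\gamma$. ∎

We can now state the main result.

**Theorem 1:** Consider system (3), suppose Assumptions 1–2 hold, and let $\beta\in\mathcal{KL}$. Then the following holds.

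(a) D($\beta$) implies U($\beta$).

(b) Under Assumption 3, U($\beta$) implies D($\beta$). The discount factor may moreover vary with time: (6) holds whenever $\sigma_0\le\Delta$ and $r_{\gamma_k}(x_k,u_k)\le\varepsilon$ for all $k$, with arbitrary $\gamma_k\in(\gamma^\star,1)$.

*Proof.* (a) Fix $s,e>0$ and take $L,\eta$ from Assumption 2. From $x\in B_s$, choose a solution with $r_\gamma\le(1-\gamma)^2$. As $V_\gamma$ is bounded below, telescoping gives $J_\gamma\le V_\gamma(x)+1-\gamma$.

Apply D($\beta$) on $B_s$ with $\delta=\eta/2$. For $\gamma$ close to one, this solution remains in $B_{\beta(s,0)+\eta}$, and it is in $B_\eta$ after a time $T$ that does not depend on $x$ or $\gamma$. Lemma 4 applies with $\Delta=\beta(s,0)+\eta$ and $\varepsilon=\eta$, its condition (b) being void. Since $e$ is arbitrary,
$$\liminf_{\gamma\to1}\ \inf_{B_s}(V_\gamma-\bar V)\ge0. \tag{9}$$
With item (b) of Lemma 2, this shows that $r_\gamma\to r$ pointwise.

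Now let $\delta,\Delta>0$ and take $\varepsilon,\gamma^\star$ from D($\beta$). Consider a solution starting in $B_\Delta$ with $r\le\varepsilon/2$, and fix $k$. Its first $k$ steps satisfy $r_\gamma\le\varepsilon$ for some $\gamma\in(\gamma^\star,1)$. Continuing these steps with $r_\gamma\le\varepsilon$ and applying D($\beta$) gives (6) at time $k$.

(b) Let $\delta,\Delta>0$, take $\varepsilon_0\le1$ from U($\beta$), and set $s:=\beta(\Delta,0)+\delta$. By Proposition 2 and item (c) of Lemma 2, there exists $M\ge c_0$ such that $V_\gamma\ge-M$ on $X$ and $V_\gamma\le M$ on $B_s$, for all $\gamma\ge\frac12$ close enough to one.

Let $x\in B_s$, $r_\gamma(x,u)\le\varepsilon_0/2$ and $y:=f(x,u)$. Choose $u'$ with $r_\gamma(y,u')\le1$. The definition of the gap gives successively
$$\ell(x,u)\le2M+1,\qquad V_\gamma(y)\le4M+2,\qquad\ell(y,u')\le5M+3.$$
By item (i) of Assumption 3, $y$ lies in a set $B_{s'}$ that does not depend on $x$, $u$ or $\gamma$. Furthermore,
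$$|r(x,u)-r_\gamma(x,u)|\le|\bar V(y)-\gamma V_\gamma(y)|+|\bar V(x)-V_\gamma(x)|.$$
By Proposition 2, there exists $\gamma^\star<1$ such that
$$x\in B_s,\quad\gamma\in(\gamma^\star,1),\quad r_\gamma(x,u)\le\varepsilon_0/2\quad\Longrightarrow\quad r(x,u)\le\varepsilon_0. \tag{10}$$
Take $\varepsilon:=\varepsilon_0/2$ and argue by induction on $k$. If $r_j\le\varepsilon_0$ for all $j<k$, then U($\beta$) gives (6) at time $k$. Hence $x_k\in B_s$, and (10) gives $r_k\le\varepsilon_0$. ∎

Theorem 1 and Proposition 1 with $P=0$ contain [1, Theorem 3] and its extension to the detectability condition of [2]. With $P\ne0$, they cover costs of either sign under an undiscounted dissipation inequality, with no smoothness. In all these cases, the discounted closed loop inherits the transient bound of the undiscounted one.

**Remark 1:** Neither Assumption 2 nor Assumption 3 can be omitted from item (b). Let $o$ be an absorbing, cost-free state with $\sigma(o)=0$. For each $n\ge1$, let a state $a_n$ offer two options: move to $o$ at cost $2$, or cross a chain of $n$ states for free and then move to $o$ at cost $3$.

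If $\sigma$ equals $1$ at the first state of each chain and $0$ elsewhere, Assumptions 1 and 3 hold. If instead $\sigma(a_n)=1$ and $\sigma=n$ on the $n$th chain, Assumptions 1 and 2 hold. In both cases, U($\beta$) holds with $\beta(s,k)=s2^{s-k}$. However, entering the chain minimizes $J_\gamma$ as soon as $3\gamma^n<2$, so D fails for every $\mathcal{KL}$ function.

## VI. CONTINUOUS PROBLEMS

We next replace U($\beta$) by O($\beta$). We use the regularity conditions of [1], together with properness of $\sigma$.

**Assumption 4:** $X\subseteq\mathbb R^n$ is closed and $\mathcal U(x)\subseteq\mathbb R^m$. The maps $f$ and $\sigma$ are continuous, and $\ell$ is lower semicontinuous. For any $s$, the sets $B_s$ and $\{(x,u)\in\mathcal W:x\in B_s\}$ are compact.

By a diagonal argument, any sequence of solutions starting in $B_s$ then has a subsequence that converges termwise to a solution. We call a solution *greedy* when $r$ vanishes along it.

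**Theorem 2:** Consider system (3). Suppose Assumptions 1 and 4 hold, together with one of the following.

(i) $\ell$ and $\mathcal U$ are continuous, and $|\bar V|\le\alpha(\sigma)$ for some $\alpha\in\mathcal K_\infty$.

(ii) $\bar V$ is continuous and $\ell\ge0$.

(iii) $\bar V$ is continuous, and any greedy solution that remains in $B_0$ minimizes $J_1$.

Then, for any $\beta\in\mathcal{KL}$, D($\beta$) holds if and only if O($\beta$) holds.

*Proof.* We begin with (iii). The gap $r$ is lower semicontinuous, so a greedy solution starts at each state. We verify Assumptions 2 and 3.

Item (i) of Assumption 3 follows from compactness. Suppose item (ii) fails for some $\Delta\ge R$ and $e>0$. Since $\ell\ge0$ outside $B_\Delta$, there are solutions starting in $B_\Delta$ with $S_N<\bar V(x_0)-e$ for $1\le N\le N_i$, where $N_i\to\infty$. A limit solution has $J_1\le\bar V(x_0)-e$, which is impossible.

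Suppose Assumption 2 fails for some $e$. Letting $\eta\to0$, we obtain for each $L$ a solution with $\sigma_k=r_k=0$ for $k<L$ and $|\sum_{k<L}\bar V(x_k)|\ge eL$. Fix a sign $\pm$ that this sum has for infinitely many $L$. As in Pliss's lemma, let $j\in\{0,\dots,L\}$ minimize
$$A_j:=\sum_{k<j}\big(\pm\bar V(x_k)-e/2\big).$$
Then $A_L-A_j\ge eL/2$. The summands are bounded, so $L-j\to\infty$. Shifting time by $j$ and taking a limit gives a greedy solution in $B_0$ with $\pm\frac1N\sum_{k<N}\bar V(x_k)\ge e/2$ for all $N\ge1$. By (5), its cost $J_1$ differs from $\bar V(x_0)$, contrary to (iii).

By Theorem 1, it remains to compare U($\beta$) and O($\beta$). Under U($\beta$), greedy solutions satisfy (6) with $\delta=0$. By Assumption 2, the averages of $\bar V(x_k)$ along them tend to zero, so they are optimal by (5). As optimal solutions are greedy, O($\beta$) holds.

Conversely, assume O($\beta$). A finite greedy piece followed by an optimal solution is optimal. Hence all greedy solutions satisfy (6) with $\delta=0$. We conclude by the usual robustness argument for difference inclusions, cf. [14]. Choose $d\in(0,\Delta]$ with $\beta(d,0)+d\le\delta$, and $T\ge1$ with $\beta(\Delta,T)\le d/2$. For small $\varepsilon$, all solutions starting in $B_\Delta$ with $r\le\varepsilon$ satisfy
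$$\sigma_k\le\beta(\sigma_0,k)+d/2\qquad(k\le T),$$
since otherwise a greedy limit solution would violate its bound. It follows that $\sigma_{jT}\le d$ for all $j\ge1$, and that $\sigma_k\le\delta$ for all $k\ge T$. This proves U($\beta$).

In case (ii), $\bar V\ge0$, so (5) gives $S_N\le\bar V(x_0)$ along greedy solutions. They are thus optimal, and (iii) holds.

In case (i), Assumption 2 holds. Suppose that D($\beta$) or O($\beta$) holds. By item (a) of Theorem 1, we then have U($\beta$) or O($\beta$). Either way, for any $\Delta,e>0$, there exists $T$ such that each $x\in B_\Delta$ admits a solution with $\sigma_T\le e$ and $G_T\le e$. The function $F(x):=\min\{S_T+\alpha(\sigma_T):x_0=x\}$ is continuous, by $T$ applications of Berge's theorem. By (5),
$$0\le F-\bar V\le e+2\alpha(e)\quad\text{on }B_\Delta.$$
So $\bar V$ is continuous. It vanishes on $B_0$, and (iii) follows from (5). ∎

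Case (i) applies to Example 1. Case (iii) allows the target to be an optimal periodic orbit along which the stage cost changes sign.

The tolerance in D($\beta$) matters for necessity because of ties. Suppose that a state off the target offers the choice between staying for free and moving to an absorbing, cost-free target at cost $-1$. Discounted minimizers move at once, whereas undiscounted ones may wait arbitrarily long. Without ties, exact minimizers suffice.

**Corollary 1:** In cases (ii) and (iii) of Theorem 2, suppose that $r(x,\cdot)$ has a unique zero for each $x$. If the requirement in D($\beta$) is met by the solutions that minimize $J_\gamma$, then O($\beta$) and D($\beta$) hold.

*Proof.* Minimizers of $J_\gamma$ exist by compactness and Fatou's lemma, and they can be used in the proof of (9). Take a limit, as $\gamma\to1$, of minimizers starting at $x$. It satisfies (6) with $\delta=0$. Pass to the limit in
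$$V_\gamma(x)=\sum_{k<N}\gamma^k\ell_k+\gamma^NV_\gamma(x_N),$$
using (9) and item (b) of Lemma 2. This gives $\bar V(x)\ge S_N+\bar V(x_N)$, so the limit is the unique greedy solution from $x$. It is optimal by Assumption 2 and (5). Hence O($\beta$) holds, and Theorem 2 gives D($\beta$). ∎

Saturated costs are handled in [1, Section VI] under a uniform finite-time controllability condition, with a saturated state measure. Under Assumption 4, neither is needed.

**Corollary 2:** Suppose Assumption 4 and (1) hold for a stage cost $\ell'$. For any $\nu>0$, the problem with stage cost $\ell:=\min\{\ell',\nu\}$ satisfies D($\beta$) for some $\beta$, with the original measure $\sigma$.

*Proof.* Saturation does not increase $\bar V$, and $\ell\ge\min\{\rho(\sigma),\nu\}$ gives (I2). Let $\sigma_0+S_{k+1}\le c$. If $c<\nu$, then $\sigma_k\le\rho^{-1}(c)$. In general, at most $c/\nu$ of the states $x_0,\dots,x_k$ lie outside $B_{\rho^{-1}(\nu)}$. So $x_k$ is reached in at most $c/\nu$ steps from the compact set $B_{\max\{c,\rho^{-1}(\nu)\}}$, and $\sigma_k$ is bounded in terms of $c$. These two bounds give (I1). Apply Proposition 1 with $P=0$, and then Theorem 1. ∎

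## VII. COERCIVE STAGE COST

For coercive costs, the criterion takes the form of a one-step inequality. The coercivity condition below is automatic when $\sigma$ is bounded and $\ell$ is bounded below. The proof adapts Willems' available storage, which is used in [15] to derive dissipativity from undiscounted turnpike properties.

**Theorem 3:** Consider system (3). Suppose that $\ell\ge\rho_0(\sigma)-c_0$ and $|\bar V|\le\alpha(\sigma)$, with $\rho_0,\alpha\in\mathcal K_\infty$ and $c_0>0$. Then the following are equivalent.

(a) D($\beta$) holds for some $\beta\in\mathcal{KL}$.

(b) There exist $\rho,\omega\in\mathcal K_\infty$ and a bounded $P:X\to\mathbb R$ with $|P|\le\omega(\sigma)$ such that
$$\ell(x,u)+P(x)-P(f(x,u))\ge\rho(\sigma(x))\qquad\forall(x,u)\in\mathcal W.$$

*Proof.* Assumptions 1 and 2 hold. Item (b) implies (a) by Lemma 3 with $W=0$, Proposition 1 and Theorem 1.

Assume (a), so that U($\beta$) holds. For $j\ge1$, take $\varepsilon_j\le1$ from U($\beta$) with $\delta=1/(3j)$ and $\Delta=j$. Choose an integer $T_j\ge1$ and $s_j\in(0,j]$ such that $\beta(j,T_j)$ and $\beta(s_j,0)$ are at most $1/(3j)$. Let $g_j$ equal $\varepsilon_j/T_j$ on $[1/j,j]$ and zero elsewhere. Define
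$$\Lambda_j(x):=\sup\sum_{k<N}\big(g_j(\sigma_k)-r_k\big),$$
where the supremum is over $N\ge0$ and the solutions starting at $x$.

Cut such a sum after each step with $r_k>\varepsilon_j$. Within a piece, U($\beta$) applied from the first time with $\sigma_k\in[1/j,j]$ shows that there are at most $T_j$ such times. A piece that ends with a cut therefore contributes at most zero, and a final uncut piece at most $\varepsilon_j$. Hence $0\le\Lambda_j\le1$. If $\sigma(x)\le s_j$, then $g_j$ vanishes on the first piece. That piece contributes at most zero, and at most $-\varepsilon_j$ if it is cut, so $\Lambda_j(x)=0$.

By construction, $r+\Lambda_j-\Lambda_j\circ f\ge g_j(\sigma)$. Let $g:=\sum_j2^{-j}g_j\le1$ and $P_0:=\sum_j2^{-j}\Lambda_j-\bar V$. Then
$$\ell+P_0-P_0\circ f\ge g(\sigma). \tag{11}$$
Moreover, $\sup_{B_s}|P_0|\to0$ as $s\to0$, and $P_0$ is bounded above by item (c) of Lemma 2.

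Choose $R'$ such that $\ell\ge1$ outside $B_{R'}$. Let $M:=\alpha(R')+c_0+1$ and $P:=\max\{P_0,-M\}$. Inequality (11) remains true for $P$. This is immediate when $P\circ f=P_0\circ f$. Otherwise, its left side is $\ell+P+M$, which is at least $1$ both inside and outside $B_{R'}$. The function $P$ is bounded and tends to zero with $\sigma$, so $\omega$ exists. Finally,
$$\ell+P-P\circ f\ge\max\{g(\sigma),\ \rho_0(\sigma)-c_0-2\sup|P|\}.$$
As a function of $\sigma$, the right side tends to infinity and has a positive infimum on each $[s,\infty)$ with $s>0$. It therefore dominates a $\mathcal K_\infty$ function. ∎

## VIII. THE EXACT WORST-CASE DISCOUNT FACTOR

We finally determine how large $\gamma$ must be when only comparison functions are known. Fix $\rho\le\alpha$ in $\mathcal K_\infty$, and $\omega\in\mathcal K_\infty\cup\{0\}$. Let $\mathcal P$ be the class of problems with $\ell$ bounded below for which some $W:X\to\mathbb R$ satisfies
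$$V_\gamma\le\alpha(\sigma)\ \ \forall\gamma\in(0,1),\qquad0\le W\le\omega(\sigma),\qquad W\circ f-W\le\ell-\rho(\sigma). \tag{12}$$
These are the bounds used in [5], without a sign condition on $\ell$. Problems satisfying (1) belong to $\mathcal P$ with $\omega=0$.

For $0<\delta\le\Delta$, let $\theta:=\alpha+\omega-\rho$, $\Theta:=\max_{[0,\Delta]}\theta$ and $h:=\min\{\theta,\Theta\}$. Define
$$\Gamma:=\max_{s>0}\ \min\left\{1-\frac{\rho(s)}{\alpha(s)},\ \frac{h(s)}{\max\{h(s)+\rho(s),\rho(\delta)\}}\right\}. \tag{13}$$
The function being maximized is continuous, takes values in $[0,1)$, and tends to zero at $0$ and at $\infty$. So the maximum exists and $\Gamma<1$.

**Theorem 4:** Let $0<\delta\le\Delta$ and $\gamma\in(0,1)$. Then the following holds.

(a) If $\gamma>\Gamma$, there exists $K$ such that, in any problem of $\mathcal P$, any minimizer of $J_\gamma$ starting in $B_\Delta$ satisfies $\sigma_k\le\rho^{-1}(\Theta/\gamma)$ for $k\ge1$ and $\sigma_k<\delta$ for $k\ge K$.

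(b) If $\gamma\le\Gamma$, there is a problem in $\mathcal P$ in which, for each $k\ge1$, some minimizer of $J_\gamma$ starting in $B_\Delta$ has $\sigma_k\ge\delta$. This inequality is strict when $\gamma<\Gamma$. The problem has $X=\mathbb R^2$, continuous data and a fixed compact input set. It satisfies all the hypotheses of [1, Theorem 3] when $\omega=0$.

*Proof.* (a) We use $Y:=\gamma V_\gamma+W$, a multiple of the Lyapunov function of [5]. By (12), $\ell\ge\rho(\sigma)+\gamma W\circ f-W$. Summing with weights $\gamma^k$ gives $V_\gamma+W\ge\rho(\sigma)$, and thus
$$Y\ge\gamma(V_\gamma+W)\ge\gamma\rho(\sigma). \tag{14}$$
Along a minimizer, the Bellman equation and (12) give
$$Y(x_{k+1})\le V_\gamma(x_k)+W(x_k)-\rho(\sigma_k).$$
Hence $Y(x_1)\le\Theta$ and $Y(x_{k+1})\le\Phi(Y(x_k))$, where
$$\Phi(y):=\max_{s\ge0}\Big[\min\{y/\gamma,\ y+(1-\gamma)\alpha(s),\ \alpha(s)+\omega(s)\}-\rho(s)\Big].$$
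On $\mathbb R_{\ge0}$, the function $\Phi$ is nonnegative, nondecreasing and Lipschitz.

If $\Theta<\gamma\rho(\delta)$, then (14) gives $\sigma_1\le\rho^{-1}(\Theta/\gamma)<\delta\le\Delta$, and we conclude by induction. Otherwise, suppose that $\Phi(y)\ge y$ for some $y\in[\gamma\rho(\delta),\Theta]$. A maximizing $s$ then satisfies
$$(1-\gamma)\alpha(s)\ge\rho(s),\qquad(1-\gamma)y\ge\gamma\rho(s),\qquad\gamma\rho(\delta)\le y\le h(s). \tag{15}$$
These inequalities imply $s>0$ and $\gamma\le\Gamma$, a contradiction. Thus the iterates $\Phi^k(\Theta)$ decrease to a fixed point smaller than $\gamma\rho(\delta)$. Since $Y(x_{k+1})\le\Phi^k(\Theta)$, both claims follow from (14).

(b) Let $s$ attain the maximum in (13). Then (15) holds with $y:=h(s)$. Let $\delta':=\rho^{-1}(y/\gamma)$. We have $\delta'\ge\delta$, strictly if $\gamma<\Gamma$. For $x=(a,b)\in\mathbb R^2$, define
$$\sigma:=\max\{|a|,|b|\},\qquad Z:=\max\{(\alpha+\omega)(|a|),\rho(|b|)\},$$
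$$v:=\min\{Z,\alpha(\sigma)\},\qquad W:=Z-v.$$
Then $\rho(\sigma)\le Z\le(\alpha+\omega)(\sigma)$ and $0\le W\le\omega(\sigma)$. Take $f(x,u):=u$ with $u\in[-H,H]^2$, where $H:=\max\{s,\delta'\}$, and
$$\ell(x,u):=\max\{v(x)-\gamma v(u),\ \rho(\sigma(x))+W(u)-W(x)\}.$$
This cost is bounded below and satisfies the last inequality in (12). Since $\ell(x,0)=v(x)$, the value function is at most $v\le\alpha(\sigma)$ for every discount factor in $(0,1]$. So the problem belongs to $\mathcal P$, and it satisfies (1) when $\omega=0$.

Telescoping gives $J_\gamma\ge v(x_0)$. Equality holds if the first entry in $\ell$ attains the maximum at every step. With $Y:=\gamma v+W$, this condition reads
$$Y(x_{k+1})\le Z(x_k)-\rho(\sigma_k). \tag{16}$$
Consider the following three states.

- Let $p_0:=(s_0,0)$, where $s_0\le\Delta$ and $\theta(s_0)=\Theta$. There, $Z-\rho(\sigma)=\Theta\ge y$.
- Let $p:=(a,s)$, with $a\in[0,s]$ chosen so that $Z(p)=y+\rho(s)$. This is possible because $y\le\theta(s)$. By (15), $(1-\gamma)v(p)\ge\rho(s)$. Hence $Y(p)=Z(p)-(1-\gamma)v(p)\le y$.
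- Let $p':=(0,\delta')$. As $\rho\le\alpha$, we have $Y(p')=\gamma\rho(\delta')=y$.

Every state sequence $p_0,p,\dots,p,p',0,0,\dots$ thus satisfies (16) and is optimal. Taking $k-1$ copies of $p$ gives $\sigma_k=\delta'$. ∎

When $\omega\ne0$, the extremal stage cost may take negative values, so we do not claim sharpness among nonnegative costs in that case. When $\omega=0$, we can also recover the full estimate of [1, Theorem 3], with an effective horizon $1/(1-\gamma)$ arbitrarily close in ratio to the optimal one.

**Corollary 3:** Let $\omega=0$. Then $\Gamma$ equals the right side of (2). Moreover, for any $\kappa\in(0,1)$, there exists $\beta\in\mathcal{KL}$, depending only on $\alpha,\rho,\kappa$, with the following property. If $0<\delta\le\Delta$ and $0<1-\gamma\le\kappa(1-\Gamma)$, then in any problem of $\mathcal P$, any minimizer of $J_\gamma$ starting in $B_\Delta$ satisfies
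$$\sigma_k\le\max\{\beta(\sigma_0,k),\delta\}\qquad\forall k\ge0.$$

*Proof.* For $s\le\Delta$, the minimum in (13) is its second entry, which is the fraction in (2). That entry is nondecreasing in $h(s)$ and nonincreasing in $\rho(s)$. For $s>\Delta$, it is therefore at most its value at a maximizer of $\theta$ on $[0,\Delta]$. This proves the formula.

Let $v_k:=V_\gamma(x_k)$ and $g:=\rho\circ\alpha^{-1}$. We have $\rho(\sigma_k)\le v_k\le\alpha(\sigma_k)$. As long as $v_k\le\alpha(\Delta)$,
$$\gamma v_{k+1}\le v_k-g(v_k)\le\Gamma\max\{v_k,\rho(\delta)\}.$$
Since $\gamma>\Gamma$, the conditions $v_k\le\alpha(\Delta)$ and $v_k\le\rho(\delta)$ are both forward invariant. While $v_k>\rho(\delta)$, we have $\kappa g(v_k)\ge\kappa(1-\Gamma)v_k\ge(1-\gamma)v_k$, and therefore $v_{k+1}\le v_k-(1-\kappa)g(v_k)$. During this phase,
$$v_k\le\min\Big\{v_0,\ g^{-1}\Big(\frac{v_0}{(1-\kappa)k}\Big)\Big\},$$
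where the second entry is omitted at $k=0$. The right side is a $\mathcal{KL}$ function of $(v_0,k)$, which yields $\beta$. ∎

**Example 2:** Let $\rho(s)=s$, $\alpha(s)=s+s^p$ with $p>1$, and $\omega=0$. No $\gamma^\star<1$ satisfies the global condition of [5]. One may instead require $(1-\gamma)\alpha<\rho$ up to the overshoot level $\rho^{-1}(\alpha(\Delta))$, in the manner of [8]. For large $\Delta$, this calls for an effective horizon of order $\Delta^{p(p-1)}$. The exact threshold is $1/(1-\Gamma)=1+\Delta^{p-1}$.

## IX. CONCLUSIONS

Under Assumptions 1–3, semiglobal practical stability of near-optimal discounted control is decided by the undiscounted problem, and both closed loops have the same transient bounds. Under the hypotheses of Theorems 2 and 3, the criterion reduces respectively to stability of the undiscounted optimal solutions and to strict dissipativity. For problems known only through the bounds (12), the required discount factor is given exactly by (13).

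This threshold is a worst case over a class, and a particular system may be stabilized with a smaller discount factor. We have not determined the exact threshold for nonnegative costs with $\omega\ne0$, or for a nonlinear gain $\chi$ in the detectability inequality.

## APPENDIX

*Proof of Lemma 3.* Let $c:=\tilde S_{k+1}$ and $j<k$. If $\rho(\sigma_j)\ge\chi(c)$, then $W(x_{j+1})\le W(x_j)$. Otherwise, $W(x_{j+1})\le\omega(\rho^{-1}(\chi(c)))+\chi(c)$. Consequently,
$$\rho(\sigma_k)\le W(x_k)+\chi(c)\le\omega(\sigma_0)+\omega(\rho^{-1}(\chi(c)))+2\chi(c),$$
which gives (I1).

For (I2), choose $a>0$ with $\chi(a)=\rho(d)/2$. If $\sigma_0\le s$ and $\tilde S_T\le c$, at most $c/a$ of the first $T$ stage costs exceed $a$. Summing the inequality on $W$ gives
$$\sum_{k<T}\rho(\sigma_k)\le\omega(s)+\frac T2\rho(d)+\frac ca\chi(c).$$
For $T$ large enough in terms of $s,c,d$, this excludes $\sigma_k>d$ for all $1\le k<T$. ∎
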